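# SHARP COMPLEXITY OF A PROJECTION SUBGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITIES AND LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

In this paper, we find the worst-case speed of the algorithm of Guo, Yu and Zhu for common solutions of a pseudomonotone variational inequality and an equilibrium problem. Under Lipschitz-type conditions, with bounded subgradients and a restriction that repairs one step size, it reaches residual $\varepsilon$ in $O(\varepsilon^{-8})$ iterations. Two linear programs in dimension $O(\varepsilon^{-4})$ attain this order, however the parameter sequences are chosen within fixed admissible ranges. The exact exponent drops to 6 if a second cut is added, and it is at most 4 without the shrinking projection step. For a suitable choice of subgradients, one fixed infinite-dimensional problem attains the exponent 8 up to a logarithmic factor.

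**Keywords:** Variational inequality, equilibrium problem, shrinking projection, iteration complexity, lower bound.

**MSC2020:** 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The variational inequality for an operator $F:C\to H$ asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$
We call $F$ pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Standard methods for (1) include the extragradient method ([9]) and its line search variants ([8]).

The equilibrium problem ([3]) for a bifunction $\varphi:C\times C\to\mathbb R$ asks for $x^*\in C$ with
$$\varphi(x^*,x)\ge0,\quad\forall x\in C. \tag{2}$$
Line search methods for (2) were developed in [12]. We write $\Omega$ for the set of common solutions of (1) and (2).

Guo, Yu and Zhu [7] take one line search step for (1) and one for (2). They then apply the shrinking projection step of Takahashi, Takeuchi and Kubota [14] to obtain strong convergence, and they give no rate. For projection schemes of this kind, the squared increments are known to be summable ([2, 5]). Other quantitative results include rates of metastability for a subgradient method for (2) ([11]) and sharp polynomial estimates for cyclic projections ([13]). We know of no earlier lower bound for the scheme of [7].

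Our purpose is to determine how far the convergence theorem of [7] can be strengthened. The results are as follows.

- With Lipschitz-type data, bounded subgradients and a repaired step size, the residuals satisfy $\sum_k r(x^k)^8<\infty$. This part of Theorem 3.1 is a quantitative reading of the inequalities in [7].
- The exponent 8 is exact, already for two linear programs in high dimension. No adaptive or random choice of the parameter sequences within fixed ranges lowers it. With a second cut, the exact exponent is 6 (Theorems 3.1 and 3.2).
- On one fixed monotone problem, suitable bounded subgradients give $r(x^k)\ge c\,k^{-1/8}(\log(k+1))^{-3/4}$ for all $k$ (Theorem 3.3).
- If both line search steps are replaced by exact resolvents of monotone data, the exact exponent is still 4 (Corollary 3.1).

Under the assumptions of the first item, $O(\varepsilon^{-4})$ iterations suffice when the shrinking step is omitted. Thus that step squares the bound. Our lower bounds concern these algorithms, not all methods for (1) and (2).

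Three effects combine in the examples. At residual $\varepsilon$, each line search step may have length only about $\varepsilon^3$. The two steps may cancel down to $h\approx\varepsilon^4$. Finally, the shrinking projection may need about $h^{-2}$ cuts of depth $h$, although it retains all of them. We borrow two devices: revealing one coordinate per step, as in the classical lower bounds in [10], and exact landing on a set of weak sharp minima ([4]).

## 2. Notations and Lemmas

A point $v\in C$ equals the metric projection $proj_C[x]$ exactly when
$$\langle x-v,p-v\rangle\le0,\quad\forall p\in C. \tag{3}$$
We use the following conditions, where $L>0$.

- (BF1): $\varphi(x,x)=0$ on $C$;
- (BF2): $\varphi(x,x^*)\le0$ whenever $x\in C$ and $x^*$ solves (2);
- (BF3): $\varphi$ is sequentially weakly continuous on $C\times C$;
- (BF4): each $\varphi(x,\cdot)$ is convex and subdifferentiable;
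- (BF5): $|\varphi(x,y)-\varphi(x,y')-\varphi(x',y)+\varphi(x',y')|\le L\|x-x'\|\|y-y'\|$.

The first four come from [7]. The last is a Lipschitz condition of Antipin's type ([1]). It holds for $\langle G(x),y-x\rangle+g(y)-g(x)$ whenever $G$ is $L$-Lipschitz. As in [7], $\partial_2\varphi(z,z)$ consists of the vectors $\psi$ with $\langle\psi,p-z\rangle\le\varphi(z,p)$ for all $p\in C$.

For $x\in C$ and $0<t\le1$, let $Y_t(x)$ minimize $\varphi(x,\cdot)+\frac1{2t}\|x-\cdot\|^2$ over $C$. The point $y=Y_t(x)$ satisfies
$$\varphi(x,p)-\varphi(x,y)\ge t^{-1}\langle x-y,p-y\rangle,\quad\forall p\in C. \tag{4}$$
Accuracy is measured by the natural residuals
$$r_1(x)=\|x-proj_C[x-F(x)]\|,\qquad r_2(x)=\|x-Y_1(x)\|,\qquad r=r_1+r_2.$$

**Lemma 2.1.** *Let $F$ be $L$-Lipschitz and let (BF1)–(BF5) hold. Let $x,w\in C$, $g\in H$ and $0<t\le1$. Then:*

(i) *$t\,r_1(x)\le\|x-proj_C[x-tF(x)]\|$ and $t\,r_2(x)\le\|x-Y_t(x)\|$;*

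(ii) *$r_1$ and $r_2$ are $(2+L)$-Lipschitz;*

(iii) *$\langle g,x-w\rangle\le(\|g\|+\|x-w\|)\,\|x-proj_C[x-g]\|$.*

*Proof.* In (i) and (ii) it suffices to treat $r_2$, since the same arguments apply to the bifunction $\langle F(x),y-x\rangle$.

(i) Put $U=x-Y_t(x)$ and $V=x-Y_1(x)$. Adding two instances of (4) gives
$$0\ge\langle U/t-V,U-V\rangle\ge(\|U\|/t-\|V\|)(\|U\|-\|V\|).$$
Hence $\|V\|\le\|U\|/t$.

(ii) For $y=Y_1(x)$ and $y'=Y_1(x')$, (4) and (BF5) give $\|y-y'\|^2\le(1+L)\|x-x'\|\|y-y'\|$.

(iii) Put $v=proj_C[x-g]$. By (3), $\langle g,v-w\rangle\le\langle x-v,v-w\rangle\le\|x-v\|\|x-w\|$. Now add $\langle g,x-v\rangle$. □

Next we build a polyhedron on which shrinking projections can be computed exactly. Fix an integer $m\ge1$ and positive numbers $h,\omega_0,\omega_1$ with
$$600h(m+1)\le1,\qquad \omega_0,\omega_1\in[h/2,2h],\qquad\omega_0\omega_1=h^2. \tag{5}$$
Put $d=h/4$, $\Delta=(\omega_0+\omega_1)/2$ and $\Lambda=(\omega_1^2+h^2+d^2)/(2d)$. Then
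$$8d\le\Lambda\le11h,\qquad\omega_0\Delta=\tfrac12(\omega_0^2+h^2),\qquad\omega_1\Delta=d(\Lambda-d/2). \tag{6}$$

In $\mathbb R^{2m+2}$ choose unit vectors $e_i^\pm$, $0\le i\le m$, that are pairwise orthogonal except that $\langle e_0^+,e_0^-\rangle=\frac12$. Define
$$g_0^\pm=e_0^\pm,\qquad g_i^\pm=\tfrac45e_i^\pm-\tfrac35e_{i-1}^\pm\quad(1\le i\le m),\qquad g_{m+1}^\pm=0,$$
$$\xi_0^\pm=d\,e_0^\mp,\qquad\xi_i^\pm=(\Lambda+d/2)e_0^\pm+\tfrac54\Lambda\sum_{j=1}^{i-1}e_j^\pm\quad(1\le i\le m+1).$$
Finally, put $\hat\xi_i^\pm=\xi_i^\pm+d\,g_i^\pm$, and let $A_j^\pm(\xi)=\langle g_j^\pm,\xi-\xi_j^\pm\rangle$ for $0\le j\le m$.

**Lemma 2.2.** (i) *We have $A_j^\pm(\xi_j^\pm)=0$ and $A_0^\mp(\xi_0^\pm)=d/2$. All other values of the functions $A_j^+,A_j^-$ at the points $\xi_i^+,\xi_i^-$ are at least $2d$. Moreover, $A_j^\pm(\xi_i^\pm)=\Lambda$ for $j<i$.*

(ii) *All these functions are at least $d$ at every $\hat\xi_i^\pm$, and $A_j^\pm(\hat\xi_j^\pm)=d$.*

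*Proof.* (i) The equalities follow by substitution. Up to exchanging signs, the remaining values are
$$A_1^+(\xi_0^+)=\tfrac35\Lambda,\qquad A_1^-(\xi_0^+)=\tfrac35(\Lambda-d/2),$$
$$A_0^-(\xi_i^+)=\Lambda/2-d/4,\qquad A_1^-(\xi_i^+)=\tfrac3{10}(\Lambda+d/2)\qquad(i\ge1),$$
and, for $j\ge2$, the values $A_j^+(\xi_i^+)=\frac34\Lambda$ (for $i<j$) and $A_j^-(\xi_i^+)=\frac34\Lambda$ (for all $i$). Each exceeds $2d$ by (6).

(ii) The functions are 1-Lipschitz, so (i) settles the case $i\ge1$. For $i=0$, note in addition that $\hat\xi_0^+=\hat\xi_0^-=d(e_0^++e_0^-)$. □

Write points of $\mathbb R^{2m+6}$ as $(a,s,b,\xi)$, where $a,b\in\mathbb R$ and $s\in\mathbb R^2$. For integers $q\ge-1$ and $0\le i\le m+1$, set
$$x_{q,i}=(q\Delta,0,h,\xi_i^\pm),\qquad u_{q,i}=(q\Delta+\omega_\iota,0,0,\hat\xi_i^\pm).$$
Here the sign is that of $(-1)^q$, and $\iota=1$ for $i\le m$, while $\iota=0$ for $i=m+1$. Let $\Pi_{q,i}=\{p:\|u_{q,i}-p\|\le\|x_{q,i}-p\|\}$. This half-space is given by
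$$\begin{aligned}\omega_1(a-q\Delta)+h(h-b)+dA_i^\pm(\xi)&\ge d\Lambda&&(i\le m),\\ \omega_0(a-q\Delta)+h(h-b)&\ge\omega_0\Delta&&(i=m+1).\end{aligned} \tag{7}$$
Given a polyhedron $P\subset\mathbb R\times\mathbb R^2$ containing $[0,1]\times\{0\}$, define
$$\begin{gathered}Q=\{(b,\xi):0\le b\le h,\ \ b+A_j^\pm(\xi)\ge d\text{ for all }j\text{ and both signs}\},\\ C=(P\times Q)\cap\Pi_{-1,0}\cap\Pi_{-1,m+1},\qquad x^0=(-1,0,h+4,0).\end{gathered} \tag{8}$$

**Lemma 2.3.** *Suppose that $p\in\mathbb R^3$ and that $proj_P[p]$ has nonnegative first coordinate. If $\xi$ lies on the segment $[\xi_i^\pm,\hat\xi_i^\pm]$ and $b\le-\|\xi-\hat\xi_i^\pm\|$, then*
$$proj_C[(p,b,\xi)]=(proj_P[p],0,\hat\xi_i^\pm).$$

*Proof.* By Lemma 2.2, $(0,\hat\xi_i^\pm)\in Q$. With $t=\|\xi-\hat\xi_i^\pm\|$, we have
$$(0,\hat\xi_i^\pm)-(b,\xi)=t(1,g_i^\pm)+(-b-t)(1,0).$$
This is a nonnegative combination of inward normals of active constraints ($t=0$ if $i=m+1$). So the stated point is the projection onto $P\times Q$. By (6) and (7), it also lies in $\Pi_{-1,0}\cap\Pi_{-1,m+1}$. □

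**Lemma 2.4.** *Order the pairs $(q,i)$ lexicographically. If $0\le q\Delta\le1$, then $x_{q,i}$ is the projection of $x^0$ onto $C\cap\bigcap_{(q',j)<(q,i)}\Pi_{q',j}$.*

*Proof.* We first check feasibility. Lemma 2.2 gives $x_{q,i}\in P\times Q$. For $j\le m$, the slack of $x_{q,i}$ in $\Pi_{q',j}$ is
$$d\,[A+(q-q')(\Lambda-d/2)-\Lambda],$$
where $A\ge0$ is the corresponding value in Lemma 2.2(i). There are three cases.

- If $q'=q$ and $j<i$, the slack is zero.
- If $q'=q-1$, it equals $d(A-d/2)\ge0$, and it is zero for $i=j=0$.
- If $q'\le q-2$, it is positive.

The slack in $\Pi_{q',m+1}$ is $(q-q'-1)\omega_0\Delta\ge0$, which is zero for $q'=q-1$.

It remains to write $x_{q,i}-x^0=(1+q\Delta,0,-4,\xi_i^\pm)$ as a nonnegative combination of inward normals of active constraints. If $i\ge1$, then $\xi_i^\pm=\sum_{j<i}\pi_jg_j^\pm$, where
$$\pi_i=0,\qquad\tfrac45\pi_j=\tfrac54\Lambda+\tfrac35\pi_{j+1}\quad(1\le j<i),\qquad\pi_0=\Lambda+d/2+\tfrac35\pi_1.$$
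Hence $0\le\pi_j\le\frac{25}4\Lambda$. Give the normal $(\omega_1,0,-h,dg_j^\pm)$ of $\Pi_{q,j}$ the weight $\pi_j/d$. This matches the $\xi$-coordinate and contributes at most $550h(m+1)\le1$ to the $a$-coordinate. If $i=0$, the normal of $\Pi_{q-1,0}$ with weight 1 has the same two properties.

Complete the $a$-coordinate with a nonnegative multiple of the normal $(\omega_0,0,-h,0)$ of $\Pi_{q-1,m+1}$. Since $h\le2\omega_0$ and $h\le2\omega_1$, the resulting $b$-coordinate is at least $-2(1+q\Delta)\ge-4$. The normal $(0,0,-1,0)$ of the active constraint $b\le h$ supplies the rest. □

So $m+2$ successive cuts advance the coordinate $a$ by only $\Delta\le2h$.

## 3. Main results

In this section, we recall the algorithm, bound its residuals, and show that the bounds are attained.

Let $F$ be pseudomonotone and $L$-Lipschitz on $C$, let $\varphi$ satisfy (BF1)–(BF5), and let $\Omega\ne\emptyset$. Fix $\sigma,\tau,\theta,\eta\in(0,1)$, $\delta\in(0,2)$ and $\kappa\in(0,\frac12)$. We call these six numbers the *constants of the method*. The parameter sequences may be chosen in any way during the run, subject to

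(C): $\varpi_k\in[\kappa,1]$, $\ \varsigma_k\in[\kappa,1-\kappa]$, $\ \beta_k\in[\kappa,2-\kappa]$.

Any sequences admitted in [7] satisfy (C) for some $\kappa$.

**Algorithm 3.1** ([7]). Choose $x^0\in H$. Put $C_1=C$, $x^1=proj_C[x^0]$ and $k=1$.

*Step 1.* Let $\lambda_k$ be the largest of $\sigma,\sigma\tau,\sigma\tau^2,\dots$ for which $w^k=proj_C[x^k-\lambda_kF(x^k)]$ satisfies $\lambda_k\|F(x^k)-F(w^k)\|\le\theta\|x^k-w^k\|$. If $w^k=x^k$, put $v^k=x^k$. Otherwise put
$$t^k=x^k-w^k+\lambda_kF(w^k),\qquad\alpha_k=\delta(1-\theta)\frac{\|x^k-w^k\|^2}{\|t^k\|^2},\qquad v^k=proj_C[x^k-\alpha_kt^k].$$

*Step 2.* Put $y^k=Y_{\varpi_k}(v^k)$. Let $\eta_k$ be the largest of $\eta,\eta^2,\dots$ for which $z^k=(1-\eta_k)v^k+\eta_ky^k$ satisfies $-\varphi(z^k,y^k)\ge\frac{\delta}{2\varpi_k}\|v^k-y^k\|^2$. If $0\in\partial_2\varphi(z^k,z^k)$, put $u^k=v^k$. Otherwise choose $\psi^k\in\partial_2\varphi(z^k,z^k)$ and put
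$$\gamma_k=\frac{-\varsigma_k\beta_k\varphi(z^k,y^k)}{(1-\varsigma_k)\|\psi^k\|^2},\qquad u^k=proj_C[v^k-\gamma_k\psi^k].$$

*Step 3.* Put $C_{k+1}=\{p\in C_k:\|u^k-p\|\le\|x^k-p\|\}$ and $x^{k+1}=proj_{C_{k+1}}[x^0]$. Increase $k$ and repeat.

We have corrected two evident misprints in [7]: $t^k$ involves the operator, and Step 2 is also executed when $w^k=x^k$. The *two-cut variant* adds the inequality $\|v^k-p\|\le\|x^k-p\|$ in Step 3. The *plain variant* replaces Step 3 by $x^{k+1}=u^k$.

The passage from (24) to (25) in [7] needs $\varsigma_k\le\eta_k$, which is not assumed there. This restriction can be met, and it cannot simply be omitted.

**Proposition 3.1.** (i) *We have $\lambda_k\ge\min\{\sigma,\tau\theta/L\}$ and $\eta_k\ge\eta(1-\delta/2)/(1+L)$. In particular, $\varsigma_k=\eta_k$ satisfies (C) when $\kappa$ is small enough.*

(ii) *Without the restriction $\varsigma_k\le\eta_k$, the set $C_3$ can be empty.*

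*Proof.* (i) The first search accepts any $\lambda\le\theta/L$. For $z=(1-t)v^k+ty^k$, (BF5) and (4) give
$$\begin{aligned}\varphi(z,y^k)&\le\varphi(v^k,y^k)-\varphi(v^k,z)+Lt(1-t)\|v^k-y^k\|^2\\&\le-\varpi_k^{-1}(1-t)(1-Lt)\|v^k-y^k\|^2.\end{aligned}$$
So the second search accepts any $t\le(1-\delta/2)/(1+L)$.

(ii) Take $C=H=\mathbb R$, $F=0$, $\varphi(x,y)=x(y-x)$ and $x^0=1$. Let $\delta=\eta=\varpi_k=\frac12$, $\beta_k=1$ and $\varsigma_k=\frac{16}{17}$. Then $y^k=x^k/2$, $z^k=3x^k/4$ and $u^k=-3x^k$. Hence $C_2=(-\infty,-1]$, and the next cut is $[1,\infty)$. □

**Theorem 3.1.** *Assume (C) and $\varsigma_k\le\eta_k$. Suppose that $\|x^0-x^*\|\le D$ for some $x^*\in\Omega$, and that $\|F(x^k)\|\le M$ and $\|\psi^k\|\le M$ along the run. Then $\sum_{k\ge1}r(x^k)^e\le K$, where $K$ depends only on $L,D,M$ and the constants of the method, and*

(i) *$e=8$ for Algorithm 3.1;*

(ii) *$e=6$ for the two-cut variant, and for Algorithm 3.1 when $F=0$ or $\varphi=0$;*

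(iii) *$e=4$ for the plain variant.*

*Consequently $\min_{j\le k}r(x^j)=o(k^{-1/e})$, and at most $K\varepsilon^{-e}$ iterates have $r(x^k)\ge\varepsilon$.*

*Proof.* We omit the index $k$ where possible and put $R=\|x-w\|$ and $S=\|v-y\|$. The symbol $\lesssim$ hides factors with the same dependence as $K$. If $R=0$, then $v=x$. If $0\in\partial_2\varphi(z,z)$, then $\varphi(z,y)\ge0$, so $S=0$ and $u=v$. In these cases the conclusions for the step concerned are trivial.

*Step 1. Descent.* We follow [7]. Expand
$$\begin{aligned}\langle t,x-x^*\rangle={}&\langle x-w-\lambda(F(x)-F(w)),x-w\rangle+\langle x-\lambda F(x)-w,w-x^*\rangle\\&+\lambda\langle F(x),x-x^*\rangle+\lambda\langle F(w),w-x^*\rangle.\end{aligned}$$
The first term is at least $(1-\theta)R^2$. The others are nonnegative by (3) and pseudomonotonicity. Also $R\le M$, so $\|t\|\le3M$.

Put $\Gamma=-\varphi(z,y)\ge\delta S^2/2$. The subgradient inequality and (BF2) give $\langle\psi,z-y\rangle\ge\Gamma$ and $\langle\psi,z-x^*\rangle\ge0$. Since $v-z=\frac{\eta_k}{1-\eta_k}(z-y)$ and $\varsigma\le\eta_k$, we obtain $\langle\psi,v-x^*\rangle\ge\frac{\varsigma}{1-\varsigma}\Gamma$. Nonexpansiveness of $proj_C$ now yields
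$$\begin{aligned}\|v-x^*\|^2&\le\|x-x^*\|^2-\delta(2-\delta)(1-\theta)^2R^4/\|t\|^2,\\ \|u-x^*\|^2&\le\|v-x^*\|^2-\beta(2-\beta)\frac{\varsigma^2\Gamma^2}{(1-\varsigma)^2\|\psi\|^2}.\end{aligned}$$
Thus every cut contains $x^*$, and
$$R^4+S^4\lesssim\|x-x^*\|^2-\|u-x^*\|^2. \tag{9}$$

By (3), $\lambda\langle F(x),x-w\rangle\ge R^2$, so $\langle t,x-w\rangle\ge R^2$. Hence $\|t\|\ge R$ and $\|x-v\|\le2R$. Lemma 2.1(i), (ii) and Proposition 3.1 give $r(x)\lesssim R+S$. Summing (9) proves (iii).

*Step 2. One cut.* For $p\in C_k$, (3) gives $\|x^k-p\|^2\le\|x^0-p\|^2-\|x^0-x^k\|^2$. Taking $p=x^*$ and $p=x^{k+1}$, we get
$$\|x^k-x^*\|\le D,\qquad\sum_k\|x^{k+1}-x^k\|^2\le D^2. \tag{10}$$
Since $x^{k+1}\in C_{k+1}$, we have $\|u^k-x^k\|\le2\|x^{k+1}-x^k\|$. So the right side of (9) is at most $4D\|x^{k+1}-x^k\|$. Squaring and summing proves (i).

*Step 3. Two cuts.* We have $\alpha\gtrsim R^2$, $\gamma\gtrsim S^2$ and $\langle\psi,v-y\rangle\ge\delta S^2/2$. Also $R,S\lesssim1$ by (9) and (10). Lemma 2.1(iii) gives
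$$\|x-v\|\ge\frac{\langle t,x-w\rangle}{\|t\|+R/\alpha}\gtrsim R^3,$$
and in the same way $\|v-u\|\gtrsim S^3$. In each case of (ii), $\|x-v\|$ and $\|v-u\|$ are at most $4\|x^{k+1}-x^k\|$. Now (10) proves (ii). □

The examples use an obtuse wedge to make Step 2 undo most of Step 1, for a whole range of step sizes. Let
$$W=\{s\in\mathbb R^2:s_2\ge0,\ s_1+s_2\ge0\},\qquad\nu_0=\delta(1-\theta)\min\{\sigma,\tau\theta/3\}.$$
Fix $\mu\in(0,\frac12]$ with $8\mu^3\le\kappa\nu_0$ and $80\mu\le\kappa^3(1-\eta)$. Suppose that
$$\nu_0\varepsilon^3\le\nu\le10\varepsilon^3,\qquad\tfrac14\kappa^3(1-\eta)\le\frac{\gamma}{\mu^2\varepsilon^2}\le\frac8\kappa. \tag{11}$$
Then $\gamma\varepsilon\mu\le\nu$ and $\gamma\varepsilon\mu^{-3}\ge2\nu$. The normal cone of $W$ at 0 is $\{s:s_2\le s_1\le0\}$, so
$$proj_W[\nu(-1,1)-\gamma\varepsilon(-\mu,\mu^{-3})]=0. \tag{12}$$
We also record that (C) implies
$$\chi_k:=\frac{\varsigma_k\beta_k\varpi_k(1-\eta_k)}{1-\varsigma_k}\in[\kappa^3(1-\eta),\,2/\kappa]. \tag{13}$$

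**Theorem 3.2.** *There are $c,\varepsilon_0>0$, depending only on the constants of the method, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $n\ge8$.*

(i) *There are a polyhedron $C\subset\mathbb R^n$ defined by at most $n+4$ inequalities, vectors $c_1,c_2$ of norm at most 2, and a point $x^0$ with these properties. For $F\equiv c_1$ and $\varphi(x,y)=\langle c_2,y-x\rangle$, we have $\operatorname{dist}(x^0,\Omega)\le6$. Every run of Algorithm 3.1 that satisfies (C) and uses the gradient $\psi^k=c_2$ has*
$$r_1(x^k)\ge\varepsilon,\quad r_2(x^k)\ge\varepsilon,\quad\operatorname{dist}(x^k,\Omega)\ge1\qquad\text{for }1\le k\le c\,\varepsilon^{-4}\min\{n,\varepsilon^{-4}\}.$$

(ii) *There is an instance with the same bounds on the data and with $\varphi=0$ on which both Algorithm 3.1 and the two-cut variant have $r_1(x^k)\ge\varepsilon$ for $1\le k\le c\,\varepsilon^{-3}\min\{n,\varepsilon^{-3}\}$.*

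*Hence the dimension-free exponents 8 and 6 in Theorem 3.1 are optimal.*

*Proof.* In (i) it suffices to obtain $r_2\ge\mu\varepsilon$ and then rescale $\varepsilon$. All terms $o(1)$ refer to $\varepsilon\to0$ and are uniform in $n$, $k$ and the parameter sequences.

*Step 1. The data.* For (i), put
$$f_1=(-4\varepsilon^2,\varepsilon,-\varepsilon),\qquad f_2=(0,-\mu\varepsilon,\mu^{-3}\varepsilon),\qquad p^*=(2,\mu\varepsilon,0),$$
$$P=\{p=(a,s):s\in W,\ s_1\le\mu\varepsilon,\ \langle f_1,p-p^*\rangle\ge0\}.$$
For small $\varepsilon$, substitution shows that $P$ contains
$$(a,0,0)-tf_1\quad(a,t\in[0,1]),\qquad(a,s_1,0)\quad(a\le\tfrac32,\ 0\le s_1\le\mu\varepsilon). \tag{14}$$
Indeed, $\langle f_1,p-p^*\rangle\ge\varepsilon^2-16\varepsilon^4$ at all these points.

For (ii), put $f_1=(-\varepsilon,0,0)$, $p^*=(2,0,0)$ and $P=\{a\le2\}$. This set also contains the points (14).

In both cases let $-f_0$ be the first coordinate of $f_1$. For $\iota\in\{0,1\}$ define
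$$\bar\alpha_\iota(h)=\delta(1-\theta)\frac{\sigma^2\|f_1\|^2+h^2+\iota h^2/16}{4\sigma^2\|f_1\|^2+(h+\sigma)^2+\iota h^2/16},\qquad\omega_\iota(h)=2\sigma f_0\bar\alpha_\iota(h).$$
Let $h_*=2\sigma\delta(1-\theta)f_0\|f_1\|^2$. Uniformly for $h\in[h_*/2,2h_*]$, we have $\omega_\iota(h)=(1+o(1))h_*$. By the intermediate value theorem, some $h$ in this interval satisfies $\omega_0(h)\omega_1(h)=h^2$. Fix this $h$. Then $\omega_\iota/h\to1$, and $h$ has order $\varepsilon^4$ in (i) and $\varepsilon^3$ in (ii).

Let $m$ be the largest integer with $2m+6\le n$ and $600h(m+1)\le1$. Then (5) holds. Define $C$ and $x^0$ by (8), and put $c_1=(f_1,1,0)$ and, in (i), $c_2=(f_2,1,0)$. Any further coordinates of $\mathbb R^n$ are left unconstrained and remain zero. At most $2m+10\le n+4$ inequalities are used.

The point $(p^*,0,\hat\xi_0^+)$ lies in $C$, is within distance 6 of $x^0$, and minimizes each objective over $P\times Q$. In (i), $p^*$ is the only common minimizer of $f_1$ and $f_2$ on $P$. Thus, in both cases, $\emptyset\ne\Omega\subset\{a=2\}$.

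*Step 2. The variational inequality step.* Suppose that $x^k=x_{q,i}=(p,h,\xi)$, where $p=(a,0,0)$ and $a=q\Delta\in[0,1]$. Write $\hat\xi$ for the corresponding $\hat\xi_i^\pm$. Since $F$ is constant, $\lambda_k=\sigma$. Lemma 2.3 and (14) give
$$w^k=(p-\sigma f_1,0,\hat\xi),\qquad t^k=(2\sigma f_1,\,h+\sigma,\,\xi-\hat\xi),\qquad\alpha_k=\bar\alpha_\iota(h).$$
Now $\alpha_k$ has order $\varepsilon^2$, while $h=O(\varepsilon^3)$. So $h-\alpha_k(h+\sigma)\le-d$ and $2\alpha_k\le1$. Lemma 2.3 applies again and gives
$$v^k=(p-2\sigma\alpha_kf_1,0,\hat\xi).$$
The same lemma shows that $r_1(x^k)\ge\|f_1\|\ge\varepsilon$. In (ii), we already have $u^k=v^k=u_{q,i}$.

*Step 3. The equilibrium step in* (i). Here $v^k=(a+\omega_\iota,\nu(-1,1),0,\hat\xi)$ with $\nu=(4\sigma\delta(1-\theta)+o(1))\varepsilon^3$. Projecting the first three coordinates of $v^k-\varpi_kc_2$ onto $\{s_2\ge0\}$ gives a point of the form (14). Hence
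$$y^k=\big(a+\omega_\iota,\ (\varpi_k\mu\varepsilon-\nu,0),\ 0,\ \hat\xi\big).$$
It follows that
$$-\varphi(z^k,y^k)=(1-\eta_k)(\varpi_k\mu^2\varepsilon^2+\mu^{-3}\varepsilon\nu)>0.$$
So $0\notin\partial_2\varphi(z^k,z^k)$ and $\gamma_k=(1+o(1))\chi_k\mu^2\varepsilon^2$. By (13), the pair $(\nu,\gamma_k)$ satisfies (11). Therefore (12), (14) and Lemma 2.3 give
$$u^k=(a+\omega_\iota,0,0,\hat\xi)=u_{q,i},$$
whatever the values of $\varpi_k,\varsigma_k,\beta_k$. Also $proj_C[x^k-c_2]=(a,(\mu\varepsilon,0),0,\hat\xi)$, so $r_2(x^k)\ge\mu\varepsilon$.

*Step 4. Counting.* Lemma 2.4 gives $x^1=x_{0,0}$. By Steps 2 and 3, the cut made at $x_{q,i}$ is $\Pi_{q,i}$. By induction and Lemma 2.4, the algorithm visits in order all $x_{q,i}$ with $0\le q\Delta\le1$. These points have distance at least 1 from $\Omega$. There are at least $(m+2)/(2h)$ of them, which is at least a constant times $h^{-1}\min\{n,h^{-1}\}$. □

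The instances above depend on $\varepsilon$. The next one is fixed, but it uses the freedom that Algorithm 3.1 leaves in choosing $\psi^k$.

**Theorem 3.3.** *Fix the constants of the method. In $H=\mathbb R^4\times\ell^2$ there are a set $C$, a point $x^0$, differentiable convex functions $\Phi_1,\Phi_2$ and a number $c>0$ with the following properties. The data $F=\nabla\Phi_1$ and $\varphi(x,y)=\langle\nabla\Phi_2(x),y-x\rangle$ satisfy the assumptions of this section with $L=3$, and $F$ is sequentially weakly continuous. For a suitable rule selecting bounded subgradients, every run of Algorithm 3.1 satisfying (C) has*
$$\min\{r_1(x^k),r_2(x^k)\}\ge c\,k^{-1/8}(\log(k+1))^{-3/4},\quad\forall k\ge1.$$
*In particular, $\sum_kr(x^k)^e=\infty$ for every $0<e<8$.*

*Proof. Step 1. The data.* Let $\bar a>0$ be small. Terms $o(1)$ now refer to $\bar a\to0$, uniformly in $k$ and in the parameter sequences. Put $E(a)=e^{-1/a}$ on $(0,\bar a]$. Extend $E$ to a convex $C^1$ function, by zero on the left and affinely on the right. In coordinates $(a,s,b,\xi)$, define
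$$C=[0,\bar a]\times(W\cap[-1,1]^2)\times[0,\infty)\times\ell^2_+,\qquad x^0=(\bar a+1,0,0,0),$$
$$G_1=E(a)+s_1-s_2,\qquad G_2=\mu^{-3}E(a)-\mu^4s_1+s_2,\qquad\Phi_j=b+\tfrac12(G_j)_+^2.$$
Here $\ell^2_+$ is the nonnegative cone and $t_+=\max\{t,0\}$.

Each $\Phi_j$ is convex and $C^1$, and it depends on four coordinates only. This gives the monotonicity and weak continuity assumptions. On $C$ we have $\|\nabla G_j\|^2\le2+o(1)$, $|G_j|\le3$ and $E''=o(1)$, so $\nabla\Phi_j$ is 3-Lipschitz there. Clearly $0\in\Omega$.

*Step 2. One iteration.* Suppose that $x^k=(a_k,0,0,\xi)$ with $0<a_k\le\bar a$ and $\xi_j=0$ for $j\ge k$. This holds for $k=1$ with $a_1=\bar a$. Put $\varepsilon=E(a_k)$ and $\varepsilon'=E'(a_k)=\varepsilon/a_k^2$. The first coordinates of all points below lie in $[a_k-O(\varepsilon\varepsilon'),a_k]$. On that interval $E=(1+o(1))\varepsilon$ and $E'=(1+o(1))\varepsilon'$.

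We have $w^k=(a_k-\lambda_k\varepsilon\varepsilon',\lambda_k\varepsilon(-1,1),0,\xi)$. With $G=G_1(w^k)_+\in[0,\varepsilon]$, this gives
$$t^k=\lambda_k\big(O(\varepsilon\varepsilon'),\,(\varepsilon+G)(1,-1),\,1,\,0\big),\qquad\alpha_k=(2\delta(1-\theta)+o(1))\varepsilon^2.$$
The first coordinate of $t^k$ is positive. Hence $v^k=(a_k-O(\varepsilon^3\varepsilon'),\nu(-1,1),0,\xi)$, and $\nu$ satisfies (11) by Proposition 3.1(i).

Next, $G_2(v^k)=(1+o(1))\mu^{-3}\varepsilon$. The $s$-coordinate of $y^k$ is $(\varpi_k\mu^4G_2(v^k)-\nu,0)$, so
$$v^k-y^k=\big(O(\varepsilon\varepsilon'),\,(-(1+o(1))\varpi_k\mu\varepsilon,\ \nu),\,0,\,0\big).$$
Thus $G_2(z^k)=\rho\mu^{-3}\varepsilon$ with $\rho=1-\eta_k\varpi_k\mu^8+o(1)\in[0.9,1.1]$. Consequently
$$\nabla\Phi_2(z^k)=\big((1+o(1))\rho\mu^{-6}\varepsilon\varepsilon',\ \rho\varepsilon(-\mu,\mu^{-3}),\ 1,\ 0\big),$$
$$-\varphi(z^k,y^k)=(1+o(1))(1-\eta_k)\rho\varpi_k\mu^2\varepsilon^2>0.$$

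Let $e_k$ be the $k$th unit vector of $\ell^2$, and select
$$\psi^k=\nabla\Phi_2(z^k)-(0,0,0,\varepsilon\varepsilon'e_k).$$
This vector belongs to $\partial_2\varphi(z^k,z^k)$, because $\xi_k=0$ at $z^k$ and $\xi_k\ge0$ on $C$. Its norm is $1+o(1)$, so $\gamma_k=(1+o(1))\chi_k\rho\mu^2\varepsilon^2$. Applying (12) with $\gamma=\rho\gamma_k$, we obtain
$$u^k=(a_k-p_k,\,0,\,0,\,\xi+q_ke_k).$$
Both $p_k$ and $q_k$ lie between fixed positive multiples of $h(a_k)$, where
$$h(a)=E(a)^3E'(a)=a^{-2}e^{-4/a}.$$
Direct projection also gives $r_1(x^k)\ge E(a_k)$ and $r_2(x^k)\ge\mu E(a_k)$.

*Step 3. The shrinking projection.* The $k$th cut reads $\xi_k\ge l_k(a-a_k+h_k)$, where
$$l_k=p_k/q_k=O(1),\qquad h_k=\frac{p_k^2+q_k^2}{2p_k}=O(h(a_k)).$$
In particular, $h_k<a_k$. Therefore $x^{k+1}$ has $s=0$, $b=0$ and $\xi_j=0$ for $j>k$, and $a_{k+1}$ minimizes
$$J_k(a)=(a-\bar a-1)^2+\sum_{j\le k}l_j^2(a-a_j+h_j)_+^2$$
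over $[0,\bar a]$. Since $J_k'\ge J_{k-1}'$ and $J_k'(0)<0$, we have $0<a_{k+1}\le a_k$. This completes the induction begun in Step 2. We now fix $\bar a$ small enough for all the estimates above.

*Step 4. The rate.* Let $t\in(a_k,\bar a]$, and choose $i<k$ with $a_{i+1}<t\le a_i$. Then $J_i'(t)\ge0$, so
$$1\le\sum_{j\le i}l_j^2(t-a_j+h_j)_+\le K_1\sum_{j<k}h_j\mathbf 1_{(a_j-h_j,\,a_j]}(t).$$
Here and below, $K_1,K_2,\dots$ do not depend on $k$ or on the run. On the $j$th interval, $h(t)$ is comparable to $h(a_j)$. Dividing by $h(t)^2$ and integrating gives
$$\int_{a_k}^{\bar a}t^4e^{8/t}\,dt\le K_2k.$$
If $a_k\le\bar a/2$, the part of the integral over $[a_k,a_k+a_k^2]$ is at least $e^{-8}a_k^6e^{8/a_k}$. Hence $a_k^6e^{8/a_k}\le K_3k$, and after enlarging $K_3$ this holds for all $k$.

The function $a^6e^{4/a}$ has a positive lower bound on $(0,\bar a]$, so $1/a_k\le K_4\log(k+1)$. Thus
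$$E(a_k)^8\ge\frac{a_k^6}{K_3k}\ge\frac1{K_5\,k\log^6(k+1)}.$$
The residual bounds of Step 2 finish the proof. □

Finally, the squaring persists without line searches. Suppose that $F$ and $\varphi$ are monotone. Replace Steps 1 and 2 by the resolvent steps that define $v^k,u^k\in C$ through
$$\langle F(v^k)+v^k-x^k,p-v^k\rangle\ge0,\qquad\varphi(u^k,p)+\langle u^k-v^k,p-u^k\rangle\ge0,\qquad\forall p\in C. \tag{15}$$
These points exist and are unique ([6]).

**Corollary 3.1.** *For monotone data satisfying the assumptions of this section, with $L$ fixed and $\operatorname{dist}(x^0,\Omega)\le6$, the method given by (15) and Step 3 needs $\Theta(\varepsilon^{-4})$ iterations to reach $r(x^k)<\varepsilon$, in the worst case over all dimensions. Its plain variant needs $O(\varepsilon^{-2})$ iterations.*

*Proof.* Taking $p=x^*\in\Omega$ in (15) gives
$$\|x^k-v^k\|^2+\|v^k-u^k\|^2\le\|x^k-x^*\|^2-\|u^k-x^*\|^2.$$
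Nonexpansiveness of proximal maps gives $r_1(v^k)\le\|x^k-v^k\|$ and $r_2(u^k)\le\|v^k-u^k\|$. By Lemma 2.1(ii), the left side above is at least a constant times $r(x^k)^2$. Both upper bounds now follow as in Steps 1 and 2 of Theorem 3.1.

For the lower bound, use (8) with $h=\omega_0=\omega_1=3\varepsilon^2$ and the largest $m$ allowed by (5). Take
$$f_1=(-3\varepsilon^2,-\varepsilon,0),\qquad f_2=(0,\varepsilon,0),\qquad p^*=(2,-\varepsilon,0),$$
$$P=\{p:s_1\ge-\varepsilon,\ \langle f_1,p-p^*\rangle\ge0\}.$$
Define $c_1,c_2,F,\varphi$ as in Theorem 3.2(i). Then $(p^*,0,\hat\xi_0^+)\in\Omega$, and this point is within distance 6 of $x^0$. At $x^k=x_{q,i}$ with $0\le q\Delta\le1$, Lemma 2.3 gives
$$v^k=proj_C[x^k-c_1]=(q\Delta+h,(\varepsilon,0),0,\hat\xi_i^\pm),\qquad u^k=proj_C[v^k-c_2]=u_{q,i}.$$
In particular, $r_1(x^k)\ge\varepsilon$. By Lemma 2.4, this continues for at least $(m+2)/(2h)$ iterations, a number of order $\varepsilon^{-4}$. □
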